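# Timing One's Best Crowd: Data Acquisition By Exploiting Source Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A user buys samples from $K$ independent Markov data sources and sees the state of a source only by paying for it. Requests made at irregular times produce a biased sample. We ask how large this bias can be, and how much it is worth to a user who needs samples of a particular kind. For identical sources and one purchase per round, the best achievable gain over stationary sampling is the factor $D(K)=1+d(1)+\dots+d(K-1)$, up to an additive error of $20T\log(T+D(K))$. Here $d(s)$ is the total variation distance from stationarity of the state $s$ rounds before a wanted sample, and $T$ is the relaxation time. The result holds for every finite irreducible aperiodic chain, and the order of the error cannot be lowered in general. For rare states of chains such as random walks on Ramanujan graphs, one purchase per round collects almost all wanted samples of any large crowd whose size is below the mixing time. We also bound the bias of every sampling rule independently of the number of states. Finally we treat disparate sources and show that the best crowd is ranked by stationary value times mean mixing time.

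## Introduction

A user who is short of training data can buy samples from similar sources. Liu and Liu [6] study this problem for Markov sources, with a fixed price for each request. Their algorithm needs many observations of every state, so its exploration cost is governed by rare states. They also point out that sampling a Markov source discontinuously biases the collected data. They control this bias through the number of missed samples, which is effective when nearly every sample is bought.

The same bias can be put to use. A record heat wave is preceded by a shorter one. A user who wants data on record heat waves can therefore poll many independent weather stations in turn, and stay with a station while it looks promising. This raises two questions: (1) how far can the timing of requests move the sample distribution away from the stationary one, and (2) with the spending per round fixed, how much does a larger crowd help, and which sources belong in it? We answer both in terms of the total variation mixing curve of the time-reversed source.

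The second question is a restless bandit problem [14] with one active arm. For identical, positively correlated two-state arms, a round-robin rule that stays with an arm while it is good is optimal [15, 1]. Structural results for more states rely on stochastic ordering assumptions [10, 5]. Guha, Munagala and Shi [4] obtain approximation factors of essentially two for two-state and monotone arms. The asymptotic theory of [12] lets a fixed fraction of the arms be active. The work closest to our first question is that of Grünewälder and Khaleghi [3]. For payoffs in $[0,1]$, they bound both the sampling bias and the gain from switching by $2\varphi_1$, where $\varphi_1$ is the first $\varphi$-mixing coefficient.

Our results differ from these in three ways. 1) The chains are arbitrary, and no constant depends on the number of states. 2) The bounds are relative to the stationary value, so they remain informative for rare states, where $2\varphi_1$ can exceed the true bias by an arbitrarily large factor. 3) The upper and lower bounds agree to first order once the gain is large compared with $T\log(2T)$. We know of no earlier formula for the optimal value in this generality. For two-state sources the gain is $O(T)$, and the earlier results remain sharper there.

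We begin with identical sources, then describe the bias obtainable from one source, and then give an algorithm for disparate sources. All proofs are in the Appendices.

## Problem Formulation

### Buying from Markov data sources

There are $K$ mutually independent sources. The features $x_i(1),x_i(2),\dots$ of source $i$ form an irreducible aperiodic Markov chain on a finite set $\mathcal X$, with transition matrix $P_i$ and stationary distribution $\pi_i$. Every source moves in every round, whether or not its sample is bought. The matrices are known; learning unknown matrices in this model is studied in [9].

A *policy* decides in each round which current samples to buy, using earlier purchases and private randomness. Labels that are drawn independently given the features count as private randomness, as does the user's own data stream.

A sample of source $i$ with feature $x$ has value $v_i(x)\ge0$, and we assume $\varepsilon_i:=\pi_i(v_i)>0$. The main example is $v_i=\mathbf 1_A$, where $A$ is the set of features for which the user lacks labels. The indicator may also be weighted by a similarity score such as those of [6]. The *optimal yield* is

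$$V^*:=\sup\ \limsup_{t\to\infty}\frac1t\,E[\text{total value bought in rounds }1,\dots,t],$$

where the supremum is over policies that buy at most one sample per round. Buying always from source $i$ yields $\varepsilon_i$.

### Warning profile of a data source

We drop the index $i$ when discussing one source. Logarithms are in base 2, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Let $\Pi\phi:=\pi(\phi)$. The *relaxation time* $T$ is the least positive integer with $\|P^T-\Pi\|\le1/2$ for all sources. For a reversible chain whose largest nontrivial eigenvalue modulus is $\lambda>0$, it equals $\lceil1/\log(1/\lambda)\rceil$.

Put $u_s:=P^sv/\varepsilon$, and define

$$d(0):=1,\qquad d(s):=\tfrac12\pi(|u_s-1|)\quad(s\ge1),\qquad D(k):=\sum_{s=0}^{k-1}d(s).\tag{1}$$

When $v=\mathbf 1_A$, the measure $u_s\pi$ is the law of the stationary chain $s$ rounds before a visit to $A$. So $d(s)$ measures how well such a visit can be recognized $s$ rounds in advance, and we call $d$ the *warning profile*. It is also the total variation mixing curve of the reversed chain started from $\pi$ conditioned on $A$. We call its total area $D(\infty)<\infty$ the *mean mixing time*.

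Extend $D$ linearly between integers, with $D(0)=0$. Since $d$ is non-increasing, $D$ is concave and non-decreasing. Also $1\le D(y)\le y$ for $y\ge1$.

As an example, take the *streak chain* on $\{0,\dots,\ell\}$. It moves from $x$ to $\min\{x+1,\ell\}$ with probability $q\in(0,1)$, and to $0$ otherwise. For $A=\{\ell\}$,

$$\varepsilon=q^\ell,\qquad\|P-\Pi\|\le\sqrt q,\qquad d(s)=(1-q^{\ell-s})_+\quad(s\ge1).\tag{2}$$

For fixed $q$, the relaxation time is bounded while $D(K)=\min\{K,\ell\}-O(1)$.

## Solution with Identical Sources

### Determining the optimal yield

**Theorem 1.** *Suppose the $K$ sources have the same transition matrix and value function. Then*

$$\left|\frac{V^*}{\varepsilon}-D(K)\right|\le20\,T\log\big(T+D(K)\big).\tag{3}$$

**Main steps in the proof** For the upper bound, a cycle identity of Kac's type shows that any excess value in the purchased rounds is balanced by a deficit in the skipped rounds. The predictable deficit $s$ rounds after a purchase is at most $\varepsilon(1-u_s)_+$, whose stationary mean is $\varepsilon d(s)$. The purchased states are not stationary, but the same identity bounds their density in $L^2$. This is enough to use the stationary means at a small loss. The average gap between purchases from a source is at most $K$ when every round is used, and concavity of $D$ finishes the bound.

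For the lower bound, the user polls the sources in turn and solves an optimal stopping problem to decide when to leave one. This is an undiscounted form of Whittle's retirement problem [13]. Its value iteration coincides with the filling scheme [11, 7] for the reversed chain, which stops that chain in a distribution of bounded density. Mixing then takes only a few more relaxation times, an idea familiar from [2]. This connects the value of the stopping problem to $d$.

**Properties of the formula** Buying from all sources collects $K\varepsilon$ per round at $K$ times the cost. By (3), a single purchase per round can collect the fraction

$$\frac{V^*}{K\varepsilon}=\frac1K\sum_{s<K}d(s)+O\!\left(\frac{T\log(T+K)}{K}\right)$$

of that amount. When $K$ is large compared with $T\log(2T)$, this fraction tends to one exactly when the average of the first $K$ terms of the profile does.

For the streak chain with fixed $q$, we get $V^*/\varepsilon\sim\min\{K,\ell\}$ as $K,\ell\to\infty$. For a second example, take simple random walk on connected non-bipartite Ramanujan graphs of fixed degree $\Delta\ge3$, and let $A$ be one vertex. Put $t_*=\frac{\Delta}{\Delta-2}\log_{\Delta-1}|\mathcal X|$. Lubetzky and Peres [8] prove that, from every vertex, the distance from stationarity at time $ct_*$ tends to $1$ for $c<1$ and to $0$ for $c>1$. The bound $d(s)\le\sqrt{|\mathcal X|}\,\lambda^s$ controls the tail of the profile, so

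$$V^*/\varepsilon\sim\min\{K,t_*\}\qquad\text{as }K,|\mathcal X|\to\infty .$$

The formula also determines the size of the best crowd. Suppose that keeping a source available costs $\delta\varepsilon$ per round, with $0<\delta<1$. The function $D(K)-\delta K$ is maximized at the first $K$ with $d(K)\le\delta$. Thus a crowd whose size is the $\delta$-mixing time has optimal net yield, up to $40\varepsilon T\log(T+D(\infty))$.

The error term in (3) cannot be replaced by one of smaller order for all chains.

**Proposition 2.** *There is a sequence of instances with $D(K)\to\infty$ and*

$$D(K)-V^*/\varepsilon\ge\tfrac1{100}\,T\log(T+D(K)).$$

## Bias of Discontinuous Sampling

Now fix one source and allow any policy, with any number of purchases per round. Call $(r,\mu)$ a *sampling limit* if $r>0$, $\mu$ is a distribution on $\mathcal X$, and the following holds along some sequence of horizons: for each $x$, the expected fraction of rounds in which the source is bought and found in state $x$ tends to $r\mu(x)$. So $r$ is the purchase rate and $\mu$ is the distribution of the collected features.

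**Theorem 3.**

*(i) Every sampling limit satisfies $\sum_x\mu(x)^2/\pi(x)\le2T\log(6T)$.*

*(ii) Every sampling limit satisfies*

$$\mu(v)/\varepsilon\le D(1/r)+13\,T\log\big(T+D(1/r)\big).$$

*(iii) The supremum of $\mu(v)/\varepsilon$ over all sampling limits is within $20T\log(T+D(\infty))$ of $D(\infty)$.*

Part (i) bounds the $\chi^2$ divergence of the collected data from stationarity, however many samples are missed. Part (iii) says that the largest factor by which timing can inflate the frequency of a set is its mean mixing time, up to the stated error. If only a spectral bound is known, the worst case is as follows.

**Proposition 4.** *Fix $0<\lambda<1$. If $\|P-\Pi\|\le\lambda$ and $\pi(A)=\varepsilon$, then every sampling limit satisfies*

$$\mu(A)\le\varepsilon\left(\frac{\log(1/\varepsilon)}{2\log(1/\lambda)}+O_\lambda(1)\right).$$

*The coefficient of $\varepsilon\log(1/\varepsilon)$ is best possible for every $\lambda$.*

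For fixed $\lambda$, timing can therefore reduce the number of purchases per observation of a rare state by a logarithmic factor, and by no more.

## A Cost-efficient Algorithm for Disparate Sources

We now let the matrices and the value functions differ. Theorem 3 suggests that a source bought at rate $r_i$ is worth $r_i\varepsilon_iD_i(1/r_i)$ per round. Accordingly, define

$$R:=\max\Big\{\sum_{i=1}^Kr_i\,\varepsilon_iD_i(1/r_i)\ :\ r_i\ge0,\ \sum_ir_i\le1\Big\},\qquad\varepsilon:=\max_i\varepsilon_i,\tag{4}$$

where a term with $r_i=0$ is zero. Each term is continuous, concave and non-decreasing in $r_i$. Using only the best source shows that $R\ge\varepsilon$. For identical sources, symmetry and concavity give $R=\varepsilon D(K)$.

### A polling algorithm

The algorithm visits the sources in the order of a cyclic list $i_1,\dots,i_N$, in which a source may appear any number of times. The length of a visit depends on what is observed.

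**Algorithm 1** `Stay-or-Switch`

> *Initialization:* For each source $i$, let $U_i$ be the limit of the iteration $U\leftarrow v_i+(P_iU-R)_+$, started at $U=v_i$. Set $m=1$.
>
> *In each round:*
> 1. Buy the current sample of source $i=i_m$ and observe its feature $x$.
> 2. If $(P_iU_i)(x)>R$, leave $m$ unchanged. Otherwise advance $m$ cyclically.

The limits $U_i$ are finite by Lemma 9. No computation involves the joint state space of the sources.

### Performance of `Stay-or-Switch`

Let $k_m\in\{1,\dots,N\}$ be the cyclic distance from position $m$ back to the previous occurrence of the same source. The *score* of the list is

$$\bar b:=\frac1N\sum_{m=1}^Nb_m,\qquad b_m:=\varepsilon_{i_m}D_{i_m}(k_m).$$

The distances belonging to any listed source add up to $N$, so concavity gives $\bar b\le R$.

**Theorem 5.** *For every list, the lower limit of the expected value per round of `Stay-or-Switch` is at least $\bar b-20\,\varepsilon T\log(T+R/\varepsilon)$.*

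A list in which the occurrences of each source are nearly evenly spaced has score close to $R$. This gives the general form of Theorem 1.

**Theorem 6.** *For arbitrary sources,*

$$R-\tfrac12\sqrt{\varepsilon R}-20\,\varepsilon T\log(T+R/\varepsilon)\ \le\ V^*\ \le\ R+13\,\varepsilon T\log(T+R/\varepsilon).$$

*Given any maximizer of (4), `Stay-or-Switch` comes arbitrarily close to the lower bound using only the sources with $r_i>0$.*

Notes on the bound:

- If $R/(\varepsilon T\log(2T))\to\infty$, then $V^*\sim R$ and the algorithm is asymptotically optimal. This is uniform in the numbers of sources and states.
- The upper bound uses only the constraints of Whittle's relaxation [14]. That relaxation is therefore asymptotically tight in this regime, although only one arm is active. For two-state arms its gap can approach $e/(e-1)$ [4].

### Choosing the crowd

**Proposition 7.** *There is a threshold $\theta\ge0$ such that every maximizer of (4) has $r_i>0$ when $\varepsilon_iD_i(\infty)>\theta$, and $r_i=0$ when $\varepsilon_iD_i(\infty)<\theta$.*

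As in [6], the best crowd is an initial segment of a ranking, apart from ties. Here the ranking is by stationary value times mean mixing time. A source that rarely produces wanted samples, but gives long warning of them, can outrank one that produces them more often without warning.

## Conclusion

The bias caused by discontinuous sampling of a Markov source is described by the mixing curve of the reversed chain. The area under the first $K$ steps of this curve is the gain that a crowd of $K$ identical sources offers for one purchase per round. A polling rule attains this gain up to a logarithmic number of relaxation times, and it extends to disparate sources. The formula does not determine the gain when that gain is $O(T\log(2T))$. We also leave open whether the logarithm in (3) is needed for bounded $T$, and whether the square-root term in Theorem 6 is needed.

## Appendices

### Preliminaries

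Let $\kappa(s):=2^{-\lfloor s/T\rfloor}$. Since $P$ is a contraction of $L^2(\pi)$, we have $\|P^s-\Pi\|\le\kappa(s)$ for all $s\ge0$. Moreover $\kappa(s+s')\le\kappa(s)\kappa(s')$. For $a$ a non-negative multiple of $T$ and for $H\ge1$,

$$\sum_{s\ge a}\kappa(s)=2T\kappa(a),\qquad\sum_{s\ge0}\min\{1,H\kappa(s)\}\le T(2+\log H).\tag{5}$$

Indeed, the second sum equals $T(\log H+\gamma+2^{1-\gamma})$ with $\gamma=\lceil\log H\rceil-\log H\in[0,1)$, and $\gamma+2^{1-\gamma}\le2$ by convexity.

We also use two elementary facts, the second of which follows by differentiation:

$$y+1\le2y-1\le y^{1.6}\quad(y\ge2);\qquad a\mapsto a\log(T+b/a)\ \text{is non-decreasing for }b\ge0.\tag{6}$$

For a single source, write $f:=v/\pi(v)$, so that $u_s=P^sf$. Let $Z:=\sum_{s\ge0}(u_s-1)$. The series converges, and

$$Z-P^gZ=\sum_{s<g}(u_s-1).\tag{7}$$

Partition the positive integers into the *levels* $G_j:=\{g:\lceil D(g)\rceil=j\}$, $j\ge1$. Sums over $j$ run over the non-empty levels.

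### Example of the streak chain

The stationary distribution satisfies $\pi(x\ge j)=q^j$ for $0\le j\le\ell$. For $0\le s\le\ell$ we have $P^s(x,\ell)=q^s\mathbf 1_{x\ge\ell-s}$. Hence $u_s=q^{s-\ell}\mathbf 1_{x\ge\ell-s}$, and $u_s=1$ for $s\ge\ell$. This gives the profile in (2).

Next, $P\phi(x)=q\,\phi(\min\{x+1,\ell\})+(1-q)\phi(0)$. If $x\sim\pi$, then $\min\{x+1,\ell\}$ has law $\pi$ conditioned on being at least $1$. Therefore

$$\operatorname{Var}_\pi(P\phi)=q^2\operatorname{Var}_\pi(\phi\mid x\ge1)\le q\operatorname{Var}_\pi(\phi),$$

so $\|P-\Pi\|\le\sqrt q$. □

### Proof of Theorem 3, parts (i) and (ii)

We first record the standard balance constraints behind Whittle's relaxation [14, 4].

**Lemma 8.** *Let $(r,\mu)$ be a sampling limit and $h:=\mu/\pi$. There are functions $h_g\ge0$, $g\ge1$, such that*

$$h=\sum_gh_g,\qquad\sum_gg\,\pi(h_g)\le\frac1r,\qquad\langle h,\phi\rangle=\sum_g\langle h_g,P^g\phi\rangle\quad\text{for all }\phi.$$

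*Proof.* For a horizon $t$, let $t\,a^t_g(x)$ be the expected number of purchases that find the source in state $x$ and are followed by the next purchase from it exactly $g$ rounds later, within the horizon. Pass to a subsequence along which each $a^t_g(x)$ converges, and write the limit as $r\pi(x)h_g(x)$.

The gaps add up to at most $t$, which gives the second claim. At most $t/G$ gaps exceed $G$, so limits in $t$ commute with the remaining sums over $g$. Only one purchase has no successor, which gives the first claim.

The decision to buy depends only on earlier observations and private randomness. By independence of the sources and the Markov property, the conditional law of the current state given this information is $P^g(x,\cdot)$, if the source was last seen in state $x$, $g$ rounds ago. So the expected number of purchases that find state $y$ differs from $t\sum_{g,x}a^t_g(x)P^g(x,y)$ by at most one. This gives the third claim. □

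**A cycle inequality.** Put $w_0:=1$, $w_s:=(1-u_s)_+$ for $s\ge1$, and $W_g:=\sum_{s<g}w_s$. Then $0\le w_s\le1$ and $\pi(W_g)=D(g)$. Lemma 8 with $\phi=Z$, together with (7), gives $\sum_g\langle h_g,\sum_{s<g}(u_s-1)\rangle=0$. Separating the term $s=0$,

$$\langle h,f\rangle=1+\sum_g\Big\langle h_g,\sum_{1\le s<g}(1-u_s)\Big\rangle\le\sum_g\langle h_g,W_g\rangle.\tag{8}$$

Since $\langle h,w_s\rangle\le1$ and $w_s\le|(P^s-\Pi)f|$ for $s\ge1$, it follows that

$$\langle h,f\rangle\le1+\sum_{s\ge1}\min\{1,\ \|h\|\,\|f\|\,\|P^s-\Pi\|\}.\tag{9}$$

Both inequalities hold for every $f\ge0$ with $\pi(f)=1$.

**Bounding the density.** Take $f=h$ in (9) and let $H:=\|h\|^2\ge1$. By (5), $H\le T(2+\log H)\le3T\sqrt H$. Hence

$$\|h\|\le3T.\tag{10}$$

Substituting back gives $H\le T(2+2\log(3T))=2T\log(6T)$, which is (i).

**Bounding the value.** By Jensen's inequality, $w_{s+a}\le P^aw_s$ for $s\ge1$, and for $s=0$ this is trivial. So for all $a\ge0$ and $1\le g\le\infty$,

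$$0\le W_g\le a+P^aW_g=a+D(g)+(P^a-\Pi)W_g.\tag{11}$$

Taking $a=T$ and norms gives $\|W_g\|\le2(T+D(g))$.

For each level let $g_j:=\sup G_j$, which may be infinite, and note that $D(g_j)\le j$. Let $a_j:=T\lceil3\log(T+j)\rceil$ and

$$\xi:=\sum_j|(P^{a_j}-\Pi)W_{g_j}|,\qquad\text{so that}\qquad\|\xi\|\le\sum_{j\ge1}\frac2{(T+j)^2}\le\frac2T.$$

For $g\in G_j$ we have $j\le D(g)+1$. By (11), (6) and $\log(T+D(g))\ge1$,

$$W_g\le W_{g_j}\le j+a_j+\xi\le D(g)+7T\log(T+D(g))+\xi.$$

Insert this in (8). By (10), $\langle h,\xi\rangle\le6$. The function $D(y)+7T\log(T+D(y))$ is concave and non-decreasing, and the weights $\pi(h_g)$ form a probability distribution with mean at most $1/r$. Jensen's inequality gives

$$\langle h,f\rangle\le D(1/r)+7T\log(T+D(1/r))+6,$$

which implies (ii). □

### Proof of Theorem 5

The following lemma bounds the value of returning to a source after at least $k$ rounds. It is proved in the next section.

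**Lemma 9.** *Fix a source and $\rho\ge1$. The iterates $U^{(0)}=f$, $U^{(m)}=f+(PU^{(m-1)}-\rho)_+$ increase to a finite function $U$. There is a function $\zeta\ge0$ with $\|\zeta\|\le4/(3T)$ such that, for all integers $g\ge k\ge1$,*

$$P^gU\ge D(k)-10\,T\log\big(T+\rho+D(k)\big)-\zeta.$$

Apply the lemma to source $i$ with $\rho=R/\varepsilon_i\ge1$. The function $U_i$ of the algorithm is $\varepsilon_i$ times the function of the lemma. By the second fact in (6), for $i=i_m$ and $g\ge k_m$,

$$P_i^gU_i-R\ge c_m-\varepsilon\zeta_i,\qquad c_m:=b_m-R-10\,\varepsilon T\log\Big(T+\frac{R+b_m}{\varepsilon}\Big).\tag{12}$$

Let $\bar c$ be the average of the $c_m$ over the list. By $\bar b\le R$, Jensen's inequality and (6),

$$\bar b-R-16\,\varepsilon T\log(T+R/\varepsilon)\le\bar c\le0.\tag{13}$$

**Reduction to the first round of each visit.** Let $I_n$ and $X_n$ be the source and the feature bought in round $n$, and put $Y_n:=U_{I_n}(X_n)-R$. Let $S_n=1$ if round $n$ continues a visit, and $S_n=0$ if it opens one. The rule for staying gives

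$$E[S_{n+1}Y_{n+1}\mid\text{history through round }n]=\big((P_{I_n}U_{I_n})(X_n)-R\big)_+.$$

Since $U_i=v_i+(P_iU_i-R)_+$, we get $E[v_{I_n}(X_n)-R]=E[Y_n]-E[S_{n+1}Y_{n+1}]$. Summing,

$$E\sum_{n\le t}\big(v_{I_n}(X_n)-R\big)=E\sum_{n\le t}(1-S_n)Y_n+O(1),\tag{14}$$

where $O(1)$ is bounded in $t$.

**Value of the first rounds.** Suppose round $n$ opens a visit at position $m$, after the first pass through the list. Its source $i$ was last seen in some state $x$, $g$ rounds earlier. Every intervening visit took at least one round, so $g\ge k_m$. By (12), the conditional expectation of $Y_n$ is at least $c_m-\varepsilon\zeta_i(x)$.

Each purchase supplies the state $x$ for at most one later opening. The numbers $c_m$ are met in cyclic order, at most $t$ visits are opened by round $t$, and $\bar c\le0$. So the right side of (14) is at least

$$\bar c\,t-\varepsilon\,E\sum_{n\le t}\zeta_{I_n}(X_n)-O(1).\tag{15}$$

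Along any subsequence on which the expected purchase frequencies converge, (10) gives

$$\frac1tE\sum_{n\le t}\zeta_{I_n}(X_n)\ \longrightarrow\sum_{i:\,r_i>0}r_i\,\mu_i(\zeta_i)\le3T\cdot\frac4{3T}=4.$$

Thus the lower limit of the expected value per round is at least $R+\bar c-4\varepsilon$. Now use (13) and $T\log(T+R/\varepsilon)\ge1$. □

### Proof of Lemma 9

**The filling scheme.** The iteration is monotone and $U^{(1)}\ge U^{(0)}$, so the iterates increase. Choose a constant $c$ with $Z+c\ge f$. By (7), $P(Z+c)-1=Z+c-f\ge0$. Since $\rho\ge1$, it follows that $f+(P(Z+c)-\rho)_+\le Z+c$. By induction all iterates are at most $Z+c$, so $U$ is finite.

Put $F_0:=0$ and $z_0:=f$, and for $m\ge1$ put

$$F_m:=\min\{PU^{(m-1)},\rho\},\qquad\nu_m:=F_m-F_{m-1}\ge0,\qquad z_m:=U^{(m)}-U^{(m-1)}\ge0.$$

From $U^{(m)}=f+PU^{(m-1)}-F_m$ we obtain

$$Pz_{m-1}=z_m+\nu_m,\qquad U=\sum_{m\ge0}z_m,\qquad\sum_{m\ge1}\nu_m\le\rho.\tag{16}$$

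Since $z_m\to0$, the numbers $p_m:=\pi(\nu_m)=\pi(z_{m-1})-\pi(z_m)$ sum to one. Let $\tau$ be a random variable with this law, and write $\nu_{\ge s}:=\sum_{m\ge s}\nu_m$. Then

$$\pi(z_s)=\Pr(\tau>s),\qquad\pi(\nu_{\ge s})=\Pr(\tau\ge s),\qquad\|\nu_s\|\le\|\nu_{\ge s}\|\le\sqrt\rho.$$

Define $L(k):=E\min\{\tau,k\}$.

**Comparing $L$ with $D$.** Iterating (16) gives $u_s=z_s+\sum_{m=1}^sP^{s-m}\nu_m$. Center each term, and use $\frac12\pi(|\phi-\pi(\phi)|)\le\min\{\pi(\phi),\|\phi-\pi(\phi)\|\}$ for $\phi\ge0$. This gives

$$d(s)\le\Pr(\tau>s)+\sum_{m=1}^s\min\{p_m,\sqrt\rho\,\kappa(s-m)\},$$

which also holds for $s=0$. Sum over $s<k$ and apply (5) with $H=\sqrt\rho/p_m$, omitting terms with $p_m=0$:

$$D(k)\le L(k)+T\sum_{m<k}p_m\Big(2+\log\frac{\sqrt\rho}{p_m}\Big).$$

The sum $\sum_{m<k}p_m\log(1/p_m)$ is at most the entropy of $\min\{\tau,k\}$. Geometric laws maximize entropy on the positive integers for a given mean, so this entropy is at most $\log(eL(k))$. Hence $D(k)\le L(k)+T\log(11\sqrt\rho\,L(k))$. Treating the cases $L(k)\ge D(k)$ and $L(k)<D(k)$ separately,

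$$L(k)\ge D(k)-T\log\big(11\sqrt\rho\,D(k)\big).\tag{17}$$

**Comparing $P^gU$ with $L$.** By (16), $P\sum_{m\ge s-1}z_m=\sum_{m\ge s}z_m+\nu_{\ge s}$. Iterating this and dropping the remaining $z$ terms,

$$P^gU\ge\sum_{s=1}^gP^{g-s}\nu_{\ge s}.$$

Let $a$ be a positive multiple of $T$ and let $g\ge k$. Keep only the terms with $s\le k-a$, if there are any. Their stationary means add up to at least $L(k)-a$. Therefore

$$P^gU\ge L(k)-a-\zeta_{k,a},\qquad\zeta_{k,a}:=\sum_{g'\ge k}\ \sum_{s=1}^{k-a}\big|(P^{g'-s}-\Pi)\nu_{\ge s}\big|.\tag{18}$$

Since $\kappa(g'-s)\le\kappa(g'-k)\kappa(k-s)$, (5) gives $\|\zeta_{k,a}\|\le4T^2\sqrt\rho\,\kappa(a)$.

**One error function for all $k$.** For each level, now let $g_j:=\min G_j$ and $a_j:=T\lceil\log(\sqrt\rho\,(T+j)^4)\rceil$. Put $\zeta:=\sum_j\zeta_{g_j,a_j}$. Then

$$\|\zeta\|\le\sum_{j\ge1}\frac{4T^2}{(T+j)^4}\le\frac4{3T}.$$

Let $k\in G_j$ and $g\ge k$. Then $g\ge g_j$, $D(k)-1\le D(g_j)\le D(k)$ and $j\le D(k)+1$. Applying (17) and (18) at $g_j$,

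$$P^gU\ge D(k)-1-T-T\log\big(11\,\rho\,D(k)\,(T+D(k)+1)^4\big)-\zeta.$$

With $y:=T+\rho+D(k)\ge3$, the subtracted constants total at most $T(2+\log11+6\log y)\le10T\log y$. □

### Proof of Theorem 3, part (iii)

The upper bound follows from (ii). For the lower bound, fix an integer $k$ and use the staying rule on the single source with $R=\varepsilon D(k)$. After each visit, buy nothing for $k-1$ rounds. The purchase rate is at least $1/k$, so a sampling limit $(r,\mu)$ exists. Every visit after the first opens with gap $k$.

The derivation of (14) and (15) applies with the sums restricted to rounds containing a purchase. The term $\bar c\,t$ becomes $\bar c$ times the expected number of purchases, where now $\bar c=-10\varepsilon T\log(T+2D(k))$. Dividing by that number,

$$\mu(v)\ge R+\bar c-\varepsilon\mu(\zeta)\ge\varepsilon\big(D(k)-20T\log(T+D(k))\big).$$

Let $k\to\infty$. □

### Proof of Theorem 6

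**Upper bound.** Fix a policy. Choose horizons that attain its upper limit and along which all expected purchase frequencies converge. The rates satisfy $\sum_ir_i\le1$. For $r_i>0$ put $\beta_i:=\varepsilon_iD_i(1/r_i)$, so that $\sum_ir_i\beta_i\le R$. By Theorem 3(ii) and (6), the limiting value per round is at most

$$\sum_ir_i\beta_i+13\,\varepsilon T\sum_ir_i\log(T+\beta_i/\varepsilon).$$

Add the non-negative term $(1-\sum_ir_i)\log T$ to the last sum and apply Jensen's inequality. The result is the stated bound.

**Lower bound.** Take rational rates $r_i=n_i/N$ with $\sum_in_i=N$. For each source, place $n_i$ equally spaced points on a circle of length one. Rotate these sets independently and uniformly, and read the list around the circle.

Consider one point of source $i$, condition on the rotation of that source, and let $k$ be the list distance back to its previous point. Then $k-1$ counts the points of the other sources in an arc of length $1/n_i$. The contributions of the sources $j\ne i$ are independent. Each is supported on two consecutive non-negative integers and has mean $n_j/n_i$, so its variance is at most its mean. With $y:=1/r_i$, we get $E[k]=y$ and $\operatorname{Var}(k)\le y$. Hence $E(y-k)_+=\frac12E|k-y|\le\frac12\sqrt y$.

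Concavity and monotonicity give $D_i(k)\ge D_i(y)\big(1-(y-k)_+/y\big)$. Since $D_i(y)\le y$,

$$E[D_i(k)]\ge D_i(y)-\tfrac12\sqrt{D_i(y)}.$$

Averaging over the points and applying the Cauchy–Schwarz inequality,

$$E[\bar b]\ge\sum_ir_i\varepsilon_iD_i(1/r_i)-\tfrac12\sqrt{\varepsilon R}.$$

Some list has at least this score. A maximizer of (4) can be rescaled to have total rate one without lowering the objective. It can then be approximated by rational rates with the same support. Continuity and Theorem 5 finish the proof. □

### Proof of Theorem 1

For identical sources $R=\varepsilon D(K)$, so the upper bound is that of Theorem 6. The list $1,2,\dots,K$ has $k_m=K$ for every $m$, and therefore has score $R$. Theorem 5 gives the lower bound. □

### Proof of Proposition 2

Let $P$ be the streak chain with $q=1/4$ and $\ell\ge16$, and let $A=\{\ell\}$, so that $\varepsilon=4^{-\ell}$. Take $K=\ell/(2\varepsilon)$ sources with transition matrix $P'=(1-\varepsilon)I+\varepsilon P$. By (2), $\|P'-\Pi\|\le1-\varepsilon/2$, so $T\le2/\varepsilon$.

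For $s<K$ we have $(P')^s=E[P^J]$, where $J$ is binomial with mean at most $\ell/2$. Thus $J<\ell$ with probability at least $1/2$, and in that case $P^Jf$ is supported on $\{x\ge1\}$. This set has stationary mass $1/4$. So the profile of $P'$ satisfies $d(s)\ge1/4$ for $s<K$, and $D(K)\ge\ell/(8\varepsilon)$. Since $V^*\le1$ and $D(K)\le K$,

$$D(K)-\frac{V^*}\varepsilon\ge\frac{\ell}{16\varepsilon},\qquad T\log(T+D(K))\le\frac2\varepsilon\log\big((2+\ell/2)4^\ell\big)\le\frac{6\ell}\varepsilon.$$

The ratio of these two quantities is at least $1/96$. □

### Proof of Proposition 4

Consider the source on its own, so that $T\le\lceil1/\log(1/\lambda)\rceil$. We have $\|f\|=\varepsilon^{-1/2}$. By (9) and (10),

$$\frac{\mu(A)}\varepsilon\le\sum_{s\ge0}\min\{1,\,3T\varepsilon^{-1/2}\lambda^s\}\le\frac{\log(3T/\sqrt\varepsilon)}{\log(1/\lambda)}+1+\frac1{1-\lambda}.$$

For sharpness take the streak chain with $q=\lambda^2$. Then $\ell=\log(1/\varepsilon)/(2\log(1/\lambda))$. By (2) and Theorem 3(iii), some sampling limit has $\mu(A)/\varepsilon\ge\ell-O_\lambda(\log\ell)$ as $\ell\to\infty$. □

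### Proof of Proposition 7

The program (4) is concave and strictly feasible. So there is a multiplier $\theta\ge0$ such that, at every maximizer, each $r_i$ maximizes $r\,(\varepsilon_iD_i(1/r)-\theta)$ over $r\ge0$. This expression vanishes at $r=0$. If $\varepsilon_iD_i(\infty)>\theta$, it is positive for small $r>0$. If $\varepsilon_iD_i(\infty)<\theta$, it is negative for all $r>0$. □
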